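# A Sharp Probabilistic Small-Gain Theorem for Large Diffuse Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract**— Variable robustness control accepts a small risk in return for a better design. This paper determines what that risk buys in the classical problem of robust stability, when the uncertain elements are many. We consider a stable discrete-time system in feedback with $n$ independent, bounded, zero-mean uncertainties with regular distributions. They may be real parameters or dynamic blocks. The coupling is deterministic and *diffuse*: individual gains are small and the channels are balanced. Let $\kappa^2$ be the peak over frequency of the Perron root of the matrix of squared gains, weighted by the variances. For large $n$, the loop is stable with high probability if $\kappa$ stays below one. Under a weak connectivity condition, it is unstable with high probability if $\kappa$ stays above one. The probabilistic stability margin is then asymptotically $1/\kappa$ at every risk level down to any inverse power of $n$. We also obtain the closed-loop variance, and extend the stability test to loops that become diffuse once their local feedback is removed.

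**Index Terms**— robust stability, variable robustness, structured singular value, small-gain theorem, random matrices.

## I. INTRODUCTION

In [1], Campi and Garatti propose to guarantee a design on all of the uncertainty set $\Delta$ except a portion of probability $\varepsilon$. They call this variable robustness control (VRC). They argue that it can gain far more than re-sizing $\Delta$ to $\rho\Delta$, because the harmful part of $\Delta$ tends to be long and thin. Their algorithm finds a portion to leave out by sampling, and it requires a cost that is convex in the design variables.

Stability of a feedback loop with uncertain parameters generally lies outside that convex set-up. It is also the problem from which robust control grew. How much stability margin does a risk $\varepsilon$ buy, and which property of the nominal loop decides it?

We answer both questions for large diffuse loops. Let $M$ be the nominal transfer matrix seen by the uncertainties $\delta_1,\dots,\delta_n$, and write spr for the spectral radius. The deciding quantity is

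$$\kappa=\max_{\omega}\ \Big(\operatorname{spr}\big[\,|M_{ij}(e^{\mathrm i\omega})|^2\ \mathbb E|\delta_j(e^{\mathrm i\omega})|^2\,\big]_{i,j}\Big)^{1/2}.\tag{1}$$

Under the assumptions of Section III, the probability of instability jumps from nearly zero to nearly one as $\kappa$ crosses $1$. The threshold ignores the phases of $M$ and depends on the uncertainties only through their variances. The resulting margin can exceed the worst-case margin by a factor close to $\sqrt n$.

PART I describes the problem and earlier approaches, and PART II states the results. Section IV works out an example. The proofs are in the Appendix.

## II. PART I — PROBABILISTIC ROBUST STABILITY: PRINCIPLES

Throughout, $z$ denotes the unit delay. Consider

$$y=M(z)\big(v+D(z)y\big),\qquad D=\operatorname{diag}(\delta_1,\dots,\delta_n),$$

where $M$ is stable and strictly causal. The loop is *stable* if $\det(I-M(z)D(z))\neq0$ for $|z|\le1$. The map from $v$ to $y$ is

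$$G=(I-MD)^{-1}M .$$

Let $V(\rho)$ be the probability of instability when $D$ is replaced by $\rho D$. The *probabilistic margin* at risk $\varepsilon$ is

$$\rho_\varepsilon=\inf\{\rho>0:\ V(\rho)>\varepsilon\}.$$

### A. Alternative ways to assess stability

*The worst-case approach.* Requiring stability for all admissible $\delta$ leads to the structured singular value [2]. Its computation for real parameters is NP-hard [3].

*The mean-square approach.* If the $\delta_j$ are redrawn at every time step, there is an exact small-gain theorem [4], [5]. It involves the Perron root of the matrix of squared $H_2$ norms, weighted by the variances. Here the uncertainty is drawn once, so second moments obey no closed recursion. The answer also differs: in (1), frequency is maximized over after the Perron root is taken.

*The randomized approach.* For a given loop, $V(\rho)$ can be estimated by sampling [6], [7] or bounded by subdividing $\Delta$ [8]. These methods are general, but give no formula. Formulas based on limit theorems were proposed for special structures in [9].

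*Random matrices.* Stability thresholds for randomly coupled systems go back to May [10]. For suitable matrices with independent centered entries, the spectral radius is close to the square root of the Perron root of the variance profile [11]. Related formulas hold in free probability and for unitarily invariant matrices [12]–[14]. These matrix models draw on about $n^2$ random variables, whereas ours has a deterministic coupling and only $n$ random elements. Deterministic flat matrices are known to produce free behavior at the level of moments [15], which does not locate the extreme poles. The concentration inequalities of [16] are sharp when the random part is intrinsically free, and a diagonal matrix is not.

### B. A look at the threshold

Define the nonnegative matrices

$$A_{ij}(z)=|M_{ij}(z)|^2,\qquad S_{ij}(z)=A_{ij}(z)\,\mathbb E|\delta_j(z)|^2,$$

and put

$$\kappa(r)^2=\max_{|z|=r}\operatorname{spr}S(z),\qquad h(z)=(I-S(z))^{-1}A(z)\mathbf 1 .\tag{2}$$

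Thus $\kappa=\kappa(1)$. The vector $h$ is used only where $\operatorname{spr}S<1$.

If different paths around the loop added in power, $h_i$ would be the output power of channel $i$, and it would diverge at $\kappa=1$. Two difficulties stand between this heuristic and a proof. First, all paths meet the same random variables. Second, a large output does not by itself imply an unstable pole.

## III. PART II — PROBABILISTIC ROBUST STABILITY: RESULTS

Fix a constant $L\ge2$, independent of $n$, and let $R=1+1/L$. We write $\|\cdot\|$ for the spectral norm and $|\cdot|_{\max}$ for the largest modulus of an entry.

**Assumption 1 (uncertainty):** $\delta_k(z)=\phi_k(z,\xi_k)$, where the $\xi_k$ are independent standard Gaussian vectors and $\phi_k$ is analytic in $|z|<R$. For each such $z$, the function $\phi_k(z,\cdot)$ is $L$-Lipschitz and bounded by $L$, $\mathbb E\delta_k(z)=0$, and

$$\Pr\{|\delta_k(z)-w|\le s\}\le Ls\qquad\text{for all } w\in\mathbb C,\ s>0.\qquad\star$$

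The Gaussian vectors serve only to parameterize the distributions. The assumption covers uniform real parameters, and more generally centered densities bounded above and below on an interval. It also covers uniform phases, and filters with finitely many independent uniform taps.

**Assumption 2 (nominal loop):** $M$ is analytic with $|M(z)|_{\max}\le L$ in $|z|<R$, and $M(0)=0$. $\star$

The next assumption is used only to prove instability.

**Assumption 3 (connectivity):** Draw an edge $i\to j$ if $\max_{|z|=1}|M_{ij}(z)|\ge n^{-L}$. Every channel reaches every other in at most $(\ln n)^L$ steps. $\star$

**Definition 1 (diffuse loop):** The pair $(M,\delta)$ is *diffuse* on a disc if, at each $z$ in the disc,

(a) $\|M(z)\|\,|M(z)|_{\max}\le n^{-1/L}$;

(b) $\kappa(|z|)\le L$ and, for every $k\ge1$, all row and column sums of $S(z)^k$ are at most $L\,\kappa(|z|)^{2k}$. $\star$

The bound on the sums holds if $S(z)$ has positive left and right Perron vectors whose entries differ by at most a factor $L$. In particular, it holds for circulant $M$ and identically distributed $\delta_k$.

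### A. The probabilistic small-gain theorem

**Theorem 1:** Fix $\gamma\in(0,1)$ and $q\ge1$, and let $n\ge n_0(L,\gamma,q)$. Suppose that Assumptions 1 and 2 hold and that $(M,\delta)$ is diffuse on $|z|<R$.

(i) If $\kappa\le1-\gamma$, then with probability at least $1-n^{-q}$ the loop is stable and

$$\Big|\sum_j|G_{ij}(z)|^2-h_i(z)\Big|\le n^{-1/(4L)}\qquad\text{for all } i \text{ and } |z|=1.\tag{3}$$

(ii) If $\kappa\ge1+\gamma$ and Assumption 3 holds, then with probability at least $1-n^{-q}$ the loop is unstable. $\star$

**Corollary 1:** In the setting of Theorem 1, suppose that Assumption 3 holds and $\kappa\ge1/L$. Then, after increasing $n_0$,

$$\frac{1-\gamma}{\kappa}\le\rho_\varepsilon\le\frac{1+\gamma}{\kappa}\qquad\text{for all }\ n^{-q}\le\varepsilon\le1-n^{-q}.\qquad\star$$

Theorem 1 also determines the performance-violation plot of [1]. Let $v$ be unit white noise and let the cost be the output variance averaged over the channels. In case (i), the best level that can be guaranteed at any risk in the above range is within $n^{-1/(4L)}$ of

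$$J(M)=\frac1{2\pi n}\int_0^{2\pi}\mathbf 1^Th(e^{\mathrm i\omega})\,d\omega .$$

The plot is therefore asymptotically flat, and a risk of $n^{-q}$ buys as much as a risk of $1\%$. Among designs covered by case (i) with common $L$ and $\gamma$, VRC reduces to minimizing $J$, up to this error.

Suppose also that the $\delta_k$ have a common variance $\sigma^2$ and that the rows of $M(z)$ have equal norms. Then $h_i=s/(1-\sigma^2s)$ with $s=\|M\|_F^2/n$. In this case $J$ and $\kappa$ are given by convex functions of $M$, and hence of the Youla parameter.

### B. Loops with strong local feedback

Condition (a) fails when each $\delta_k$ acts strongly on its own channel. Such feedback can sometimes be moved into the uncertainty. Take deterministic diagonal matrices $\Sigma(z)$ and $g(z)$, analytic in $|z|<r_0$, with $g(0)=0$. Set

$$\tilde M=(I-M\Sigma)^{-1}M-g,\qquad \tilde\delta_k=\frac{\delta_k-\Sigma_k}{1-g_k(\delta_k-\Sigma_k)} .\tag{4}$$

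Call $(\Sigma,g)$ a *recentering* on $|z|<r_0$ if, on that disc,

- $I-M\Sigma$ is invertible, and $|\Sigma_k|,|g_k|\le L$;
- $|1-g_k(\delta_k-\Sigma_k)|\ge1/L$ for all values of $\xi_k$;
- $\mathbb E\tilde\delta_k=0$, and $(\tilde M,\tilde\delta)$ is diffuse.

The zero-mean requirement is the coherent potential condition of Soven [17].

**Theorem 2:** Fix $\gamma\in(0,1)$ and $q\ge1$, and let $n\ge n_0(L,\gamma,q)$. Suppose that Assumptions 1 and 2 hold and that a recentering exists on $|z|<r_0$, where $1/L\le r_0\le R$. Compute $\kappa(r)$ from $(\tilde M,\tilde\delta)$.

(i) If $r_0=R$ and $\kappa(1)\le1-\gamma$, the original loop is stable with probability at least $1-n^{-q}$.

(ii) If $r_0\le1-\gamma$, $\sup_{r<r_0}\kappa(r)\ge1$, and $M$ satisfies Assumption 3, the original loop is unstable with probability at least $1-n^{-q}$. $\star$

### C. Further comments

*Comparison with re-sizing.* Let $m\le n$ be powers of two and let $H_m$ be the symmetric Sylvester–Hadamard matrix. Consider the $n\times n$ matrix $W_m=n^{-1/2}H_m\otimes\mathbf 1\mathbf 1^T$. Take $M=zW_m$ and $\delta$ uniform on $\Delta=[-1,1]^n$.

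The entries of $W_m$ are $\pm n^{-1/2}$ and $\|W_m\|=\sqrt{n/m}$. The worst-case margin is $\sqrt{m/n}$, attained at $\delta=\mathbf 1$. If $m\ge n^c$ for a fixed $c>0$, Corollary 1 gives $\rho_\varepsilon\to\sqrt3$.

Now take a second design $M'=bzW_n$, with $b=\frac12\sqrt{n/m}$. It is stable on a box $\rho\Delta$ twice as large, so re-sizing prefers it. Yet its probabilistic margin is asymptotically $b$ times smaller.

*Role of condition (a).* For $m=1$, the product in (a) equals $1$ on the unit circle. The only nonzero pole is $\rho\sum_k\delta_k/\sqrt n$, so $V(\rho)$ tends to a continuous Gaussian tail and there is no threshold. Thus the right-hand side of (a) cannot be replaced by an arbitrary constant.

*Limitations.* The results are asymptotic, and we give no practical value of $n_0$. They do not describe risks below every inverse power of $n$. Theorem 2 assumes the existence of a recentering, which has to be checked for the system at hand.

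## IV. AN EXAMPLE

Let $n$ be a large prime and let $U$ be the real orthogonal circulant matrix with eigenvalues $e^{2\pi\mathrm i m^3/n}$, $0\le m<n$. Fix $a\in(0,1)$ and $\rho>0$, and consider

$$x_{t+1}=(aU+D)x_t,\qquad \delta_k\ \text{independent and uniform on }[-\rho,\rho].$$

Since $U$ has the eigenvalue $1$, worst-case stability holds exactly when $a+\rho<1$. We show that

$$\Pr\{\text{stability}\}\to1\ \text{ if } a^2+\rho^2<1,\qquad \Pr\{\text{stability}\}\to0\ \text{ if } a^2+\rho^2>1.\tag{5}$$

For $a=0.99$, the margin grows from $0.01$ to about $0.14$.

Here $M=z(I-zaU)^{-1}$. Let $\psi=z/(1-z\delta_k)$, and take the scalars $g=\mathbb E\psi$ and $\Sigma=1/z-1/g$. For $|z|\rho<1$ we have $\operatorname{Re}(g/z)>1/2$, so $\Sigma$ is analytic. Then (4) gives

$$1-g(\delta_k-\Sigma)=\frac g\psi,\qquad \tilde\delta_k=\frac{\psi-g}{g^2},\qquad \tilde M=ag^2U(I-agU)^{-1}.$$

Weil's bound [18] says that a complete cubic exponential sum modulo $n$ has modulus at most $2\sqrt n$. Hence $|U^k|_{\max}\le2/\sqrt n$ whenever $n\nmid k$. On a closed disc where $|z|\rho<1$ and $a|g|<1$, the Neumann series therefore gives $\|\tilde M\|=O(1)$, $|\tilde M|_{\max}=O(n^{-1/2})$, and

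$$\operatorname{spr}S=\frac{a^2(\mathbb E|\psi|^2-|g|^2)}{1-a^2|g|^2}+O(n^{-1/2}).$$

Since $S$ is circulant, we have a recentering on any such disc, for a large enough $L$.

The main term is below $1$ exactly when $a^2\mathbb E|\psi|^2<1$. All moments of $\delta_k$ are nonnegative, so on $|z|=r$ the quantity $\mathbb E|\psi|^2$ peaks at $z=r$, with value $r^2/(1-r^2\rho^2)$. The critical radius is thus $r_*=(a^2+\rho^2)^{-1/2}$. The inequalities $|z|\rho<1$ and $a|g|<1$ hold on $|z|\le r_*$, and hence on a slightly larger disc.

Finally, the coefficient of $z^2$ in $M$ is $aU$. At least $3n/16$ entries in each row of $U$ have modulus at least $1/(2\sqrt n)$. By the Cauchy–Davenport inequality, six such steps join any two channels. So Assumption 3 holds, and Theorem 2 yields (5).

## APPENDIX

We prove Theorem 2 first. The positive constants $C,c$ depend only on $L,\gamma,q$ and may change from line to line. We always take $n$ large. Since $q$ is arbitrary, we increase it when taking union bounds. The *energy* of a row or column is its squared Euclidean norm, and $\langle f\rangle_r$ is the mean of $f$ over $|z|=r$.

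### A. Preliminaries

In Sections A, B and D, the quantities in (2) refer to $(\tilde M,\tilde\delta)$. Put

$$E=(I-g(D-\Sigma))^{-1},\qquad \tilde D=(D-\Sigma)E,\qquad \tilde G=(I-\tilde M\tilde D)^{-1}\tilde M.$$

Direct multiplication, using $I+\tilde Dg=E$, gives

$$I-MD=(I-M\Sigma)(I-\tilde M\tilde D)E^{-1},\qquad G=Eg+E\tilde GE .\tag{6}$$

The diagonal entries of $E$ have modulus in $[c,C]$. For two outcomes of $\xi_k$, we have $\tilde\delta_k-\tilde\delta_k'=(\delta_k-\delta_k')E_{kk}E_{kk}'$. Hence $\tilde\delta_k$ is bounded by $C$, is $C$-Lipschitz in $\xi_k$, and has variance at least $c$. The last claim uses the small-ball bound in Assumption 1.

**Lemma 1:** $\kappa(r)$ is continuous, $\kappa(r)/r$ is nondecreasing, and $\ln\kappa(r)$ is convex in $\ln r$.

*Proof.* Continuity is clear. Let $f_k(z)$ be the random vector with components

$$\prod_{l=1}^k\tilde M_{i_{l-1}i_l}(z)\,\tilde\delta^{(l)}_{i_l}(z),$$

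indexed by $(i_0,\dots,i_k)$, where the $\tilde\delta^{(l)}$ are independent copies of $\tilde\delta$. Then $f_k(z)/z^k$ is analytic with values in a Hilbert space, and $\|f_k\|^2=\mathbf 1^TS^k\mathbf 1$. By (b),

$$\kappa(r)^{2k}\le\max_{|z|=r}\|f_k(z)\|^2\le nL\,\kappa(r)^{2k}.$$

Apply the maximum principle and the three-circles theorem, take $2k$-th roots, and let $k\to\infty$. $\star$

### B. The closed loop below the threshold

**Lemma 2:** Fix $K\ge1$. Let $(\ln n)^{-K}\le\eta\le1/2$, and let $r<r_0$ satisfy $\kappa(r)^2\le1-\eta$. For $n$ large, depending also on $K$, the following holds at each $|z|\le r$ with probability at least $1-n^{-q}$: the matrix $I-\tilde M\tilde D$ is invertible, and for every $i$ the energy of row $i$ of $\tilde G$ is within $n^{-1/(4L)}$ of $h_i$. If $r\le r_0-1/n$, this holds simultaneously for all $|z|\le r$ with the same probability.

The proof reveals the uncertainty gradually and follows a resolvent along a random characteristic. This device comes from random matrix theory; see [19], and [20] for its use with squared entries.

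*Proof.* Fix $z$, and drop both $z$ and the tildes from the notation.

*Step 1: the flow.* Write $\xi_k=B_k(1)$ for independent Brownian motions with filtration $\mathcal F_s$, and let $\delta_k(s)=\mathbb E[\delta_k\mid\mathcal F_s]$. By the Lipschitz bound,

$$d\delta_k=a_k\cdot dB_k,\qquad \alpha_k:=|a_k|^2\le C.$$

Here $a_k$ is a complex vector and the dot product is bilinear. Define $H(s)$, up to its explosion time, and $\Omega(s)$ by

$$dH=H\,dD\,H,\quad H(0)=M,\qquad d\Omega=\operatorname{diag}\big((a_k\cdot a_k)H_{kk}\big)\,ds,\quad\Omega(0)=0 .$$

Let $Y=(I-M(D-\Omega))H-M$. Since $dD\,H\,dD=d\Omega$, Itô's formula gives $dY=Y\,dD\,H$. As $Y(0)=0$, we get $Y\equiv0$, that is,

$$(I-MD)H=M(I-\Omega H).\tag{7}$$

*Step 2: stopping.* Let $u$ range over $1$ and the numbers $1-2^{-m}$ with $1\le m\le\log_2(1/\eta)$. For $s\le u$, let

$$\tau_k^u(s)=\mathbb E\big[\,|\delta_k(u)-\delta_k(s)|^2\mid\mathcal F_s\big].$$

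Then $0\le\tau^u_k\le C$ and $d\tau_k^u=-\alpha_k\,ds+b_k^u\cdot dB_k$ with $|b_k^u|\le C$. Since $\delta_k$ has mean zero, its Hermite expansion gives $\tau_k^u(0)\le u\,\mathbb E|\delta_k|^2$.

Let $h^u$ solve $h_i^u=\sum_jA_{ij}(1+\tau_j^u(0)h_j^u)$, so that $h^1=h$. By (b) and the lower bound on the variances,

$$0\le h^u\le C\sum_{k\ge0}u^kS^{k+1}\mathbf 1\le\frac{C}{1-u+\eta}\,\mathbf 1 .\tag{8}$$

For $s\le u$, define

$$e_i^u(s)=\sum_j|H_{ij}|^2\big(1+\tau_j^uh_j^u\big)-h_i^u ,$$

which vanishes at $s=0$. Define the same quantities for $H^T$. This matrix solves the same equation, and (8) holds for it by the column bound in (b).

Stop at the first time when one of these quantities reaches modulus $1$, or when $\|H\|\,|H|_{\max}$ reaches $\chi:=n^{-3/(4L)}$. No explosion occurs earlier.

For any $s$, the smallest $u\ge s$ satisfies $1-u+\eta\ge(1-s+\eta)/3$. So, until stopping, every row and column energy of $H(s)$, multiplied by $\max(1,\max_k\alpha_k)$, is at most

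$$\lambda(s)=\frac{C}{1-s+\eta},\qquad\text{where}\quad \Lambda:=\int_0^1\lambda(s)\,ds\le C\ln\frac1\eta .$$

*Step 3: the norms grow slowly.* Let $p=\lceil\sqrt{\ln n}\,\rceil$ and $F_1=\sum_{i,j}|H_{ij}|^{2p}$. By Itô's formula and Young's inequality, the drift of $F_1$ is at most

$$\begin{aligned}2p^2\sum_{i,j,k}\alpha_k|H_{ik}|^2|H_{kj}|^2|H_{ij}|^{2p-2}
&\le2p^2\sum_{i,j,k}\alpha_k|H_{ik}|^2\Big(\tfrac1p|H_{kj}|^{2p}+\tfrac{p-1}p|H_{ij}|^{2p}\Big)\\&\le2p^2\lambda F_1 .\end{aligned}$$

Next let $\mathcal H=\begin{pmatrix}0&H\\H^*&0\end{pmatrix}$ and $F_2=\operatorname{tr}\mathcal H^{2p}$. Write $d\mathcal H=\sum_\nu Z_\nu\,dB^\nu$, where the $B^\nu$ are the scalar components of the Brownian motions. If $R_k$ and $C_k$ are the row and column energies of $H$, then

$$\sum_\nu Z_\nu^2=\begin{pmatrix}H\operatorname{diag}(\alpha_kR_k)H^*&0\\0&H^*\operatorname{diag}(\alpha_kC_k)H\end{pmatrix}\preceq\lambda\mathcal H^2 .$$

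Young's inequality in an eigenbasis of $\mathcal H$ gives the standard bound

$$\operatorname{tr}(Z\mathcal H^mZ\mathcal H^{2p-2-m})\le\operatorname{tr}(Z^2\mathcal H^{2p-2}),\qquad 0\le m\le 2p-2,$$

for Hermitian $Z$. So the drift of $F_2$ is also at most $2p^2\lambda F_2$.

The stopped processes $F_l\exp(-2p^2\int_0^s\lambda)$, $l=1,2$, are therefore nonnegative supermartingales. By the maximal inequality, outside an event of probability $2n^{-q}$, up to the stopping time,

$$|H|_{\max}\le\zeta\,|M|_{\max},\qquad\|H\|\le\zeta\,\|M\|,\qquad \zeta=(2n^{q+2})^{1/(2p)}e^{p\Lambda}=n^{o(1)}.\tag{9}$$

By (a), $\|H\|\,|H|_{\max}$ then stays strictly below $\chi$.

*Step 4: the energies concentrate.* Omit the superscript $u$ and put $W=\operatorname{diag}(1+\tau_jh_j)$, so that $\|W\|\le C/\eta$. Itô's formula gives

$$de_i=\sum_k\alpha_k|H_{ik}|^2e_k\,ds+2\sum_jh_j|H_{ij}|^2\operatorname{Re}(H_{jj}\,a_j\cdot b_j)\,ds+dN_i,$$

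$$dN_i=\sum_k\Big(2\operatorname{Re}\big[H_{ik}(HWH^*)_{ki}\,a_k\big]+h_k|H_{ik}|^2b_k\Big)\cdot dB_k .$$

Since $|H|_{\max}^2\le\chi$, the second drift term has modulus at most $C\eta^{-2}\chi^{1/2}$. The quadratic variation of $N_i$ grows at a rate of at most

$$C\,|H|_{\max}^2\big(\|H\|^2\|W\|^2+\eta^{-2}\big)R_i\le C\eta^{-3}\chi .$$

By the exponential martingale inequality, all the $|N_i|$ stay below $C\eta^{-3/2}\chi^{1/2}\ln n$, outside an event of probability $n^{-q}$. Gronwall's inequality now yields

$$\max_i|e_i|\le Ce^{\Lambda}\eta^{-2}\chi^{1/2}\ln n\le n^{-1/(3L)}.$$

The same holds for $H^T$. On these events, no stopping occurs.

*Step 5: conclusion at one point.* At $s=u=1$ we have $\tau_j=0$, so the energy of row $i$ of $H$ is within $n^{-1/(3L)}$ of $h_i$. By (9), $\|\Omega H\|\le C\zeta^2n^{-1/L}\le\chi$.

By (7), the matrix $X=H(I-\Omega H)^{-1}$ satisfies $(I-MD)X=M$. Hence $(I-MD)(I+XD)=I$, so $I-MD$ is invertible and $X=G$. The row energies of $G$ differ from those of $H$ by at most $C\chi/\eta$. The total error is at most $2n^{-1/(3L)}$.

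*Step 6: uniformity.* Let $r\le r_0-1/n$. By Cauchy's estimate, the entries of $M,D,A,S$ are $Cn$-Lipschitz on $|z|\le r$. Apply Step 5 on an $n^{-9}$-net of this disc. At the net points, $\|(I-MD)^{-1}\|\le n$, and the row sums of $(I-S)^{-1}$ are at most $C/\eta$. The resolvent identity extends invertibility to the whole disc. It also shows that the energies and $h$ differ by $O(1/n)$ from their values at the nearest net point. $\star$

### C. A stable loop cannot grow abruptly

This section concerns the original pair $(M,\delta)$. The first lemma is a one-variable resampling bound of the kind used in [21].

**Lemma 3:** Fix $|z|\le1$. Then $G(z)$ exists almost surely and, for all $i,j,k$ and $B>0$,

$$\Pr\{|G_{kk}|>B\}\le\frac LB,\qquad\Pr\{|G_{ik}G_{kj}|>B\,|G_{ij}|\}\le\frac{4L}B .$$

*Proof.* The determinant $f=\det(I-MD)$ is affine in each $\delta_k$ and has constant term $1$. The $\delta_k$ have no atoms, so $f\ne0$ almost surely.

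Condition on all variables except $x=\delta_k$. Both $f$ and $fG_{ij}$ are affine in $x$, and

$$\partial_xf=-fG_{kk},\qquad\partial_xG_{ij}=G_{ik}G_{kj}.$$

If $G_{ij}$ vanishes identically in $x$, the second event is empty. Otherwise, use the fact that the logarithmic derivative of a nonzero affine function is $0$ or $1/(x-w)$. Both bounds then follow from Assumption 1. $\star$

**Lemma 4:** Under Assumptions 1–3, the following holds with probability at least $1-n^{-q}$. Suppose that the loop is stable and that $|G|_{\max}\le n$ on a circle $|z|=r_1$, where $1/(4L^2)\le r_1\le1-\gamma$. Then

$$\ln|G(z)|_{\max}\le(\ln n)^C\qquad\text{for } |z|\le r_1(1+1/\ln n).$$

*Proof.* Let $P$ denote a quantity $(\ln n)^C$, whose exponent may increase from line to line.

*Step 1: no entry of $G$ is too small near the origin.* For an edge $(k,l)$, put $m(r)=\langle\ln|M_{kl}/L|\rangle_r$. This function is nonpositive and convex in $\ln r$. Poisson's inequality, at a point of the unit circle where $|M_{kl}|\ge n^{-L}$, gives $m(R^{1/3})\ge-C\ln n$. Since $m(R^{2/3})\le0$, convexity gives $m(n^{-2})\ge-C\ln^2n$.

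For each pair $(i,j)$, choose a nonempty closed path through $i$ and $j$ with at most $2(\ln n)^L$ edges. Sum the last bound over these edges. All the logarithms are nonpositive, so there is a deterministic point $z_{ij}$, with $|z_{ij}|=n^{-2}$, at which $|M_{kl}|\ge e^{-P}$ for every edge of the path.

Let $B=n^{q+6}$. By Lemma 3, outside an event of probability $Cn^{-q-1}$,

$$|G_{kl}G_{lm}|\le B\,|G_{km}|\quad\text{for all } k,l,m, \text{ at all the points } z_{ij}.\tag{10}$$

At $z_{ij}$, Schwarz's lemma gives $\|M\|\le L/n$. So $\|G\|\le1$, $\|GD\|\le1/2$, and $M=\sum_{t\ge0}(-GD)^tG$. Bounding the first $T$ terms by (10), we obtain

$$|M_{kl}|\le T(nLB)^T|G_{kl}|+2^{1-T}.$$

With $T=\lceil2P\rceil+2$, this gives $|G_{kl}|\ge e^{-P}$ on every edge of the path, for a larger $P$.Applying (10) along the path yields

$$|G_{ij}(z_{ij})|\ge e^{-P},\qquad|G_{ji}(z_{ij})|\ge e^{-P}.\tag{11}$$

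*Step 2: in a stable loop, the entries have few zeros.* By Lemma 3, $\Pr\{|G_{ij}G_{ji}|>s^2\}\le5L/s$ at each $z$. Hence $\mathbb E|G_{ij}G_{ji}|^{1/4}\le C$. By Fubini's theorem and Markov's inequality, outside an event of probability $Cn^{-q-1}$, we have $\langle|G_{ij}G_{ji}|^{1/4}\rangle_1\le n^{q+3}$ for all $i,j$. Concavity of the logarithm then gives

$$\langle\ln^+|G_{ij}G_{ji}|\rangle_1\le C\ln n .\tag{12}$$

The rest of the proof is deterministic. Assume stability, so that $G$ is analytic on the closed unit disc. Let

$$\Gamma(z,w)=\ln\Big|\frac{1-\bar wz}{z-w}\Big|,\qquad \bar r=1-\gamma/2 .$$

By the Poisson–Jensen formula, (11) and (12), the sum of $\Gamma(z_{ij},w)$ over the zeros $w$ of $G_{ij}G_{ji}$ in the unit disc is at most $P$. Each zero with $|w|\le\bar r$ contributes at least $c$. Thus $G_{ij}$ has at most $P$ zeros $w_1,w_2,\dots$ in $|z|\le\bar r$, counted with multiplicity.

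*Step 3: continuation beyond $r_1$.* Define

$$u(z)=\ln|G_{ij}(z)|+\sum_l\Gamma(z,w_l).$$

This function is subharmonic on the unit disc and harmonic on $|z|\le\bar r$. It dominates $\ln|G_{ij}|$ and equals it on the unit circle. We bound its positive part on two circles.

On the inner circle, $\langle\Gamma(\cdot,w)\rangle_{r_1}\le\ln(1/r_1)$, so $\langle u^+\rangle_{r_1}\le P$.

For the outer circle, let $f=\det(I-MD)$. Both $|f|$ and $|fG_{ij}|$ are at most $n^{2n}$ on the unit disc. Stability gives $\langle\ln|f|\rangle_1=\ln|f(0)|=0$, and hence $\langle\ln^+|G_{ij}|\rangle_1\le4n\ln n$. By Poisson's inequality, $\langle u^+\rangle_{\bar r}\le Cn\ln n$.

For $r\in\{r_1,\bar r\}$, the Poisson kernel of the disc of radius $r$ at $z_{ij}$ lies in $[1/2,2]$. Since $u(z_{ij})\ge-P$, we get $\langle|u|\rangle_r\le5\langle u^+\rangle_r+2P$. Now expand

$$u(re^{\mathrm i\omega})=\sum_{m\in\mathbb Z}c_m\,r^{|m|}e^{\mathrm im\omega}.$$

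The two bounds give

$$|c_m|\le\min\{P\,r_1^{-|m|},\ n^2\,\bar r^{-|m|}\}.$$

Let $r\le r_1(1+1/\ln n)$, so that $r/\bar r\le1-c$. Use the first bound for $|m|\le C\ln n$ and the second for the remaining $m$. With $C$ large enough, the series is at most $CP\ln n+1$. Since $\ln|G_{ij}|\le u$, the lemma follows. $\star$

### D. Proof of Theorem 2

Part (i) follows from (6) and Lemma 2, with $r=1$ and $\eta=\min(\gamma,1/2)$.

For part (ii), let

$$\Phi(r)=\max_{|z|=r}\ \max_i\sum_j|G_{ij}(z)|^2 .$$

Choose $C_1$ so that the conclusion of Lemma 4 implies $\ln\Phi\le(\ln n)^{C_1}$ on the disc in that lemma. Put $\eta=(\ln n)^{-C_1-2}$.

By continuity, there is $r_2<r_0$ with $\kappa(r_2)^2=1-\eta^2$. Lemma 1 and (b) give $r_2\ge\kappa(r_2)r_0/L\ge1/(2L^2)$. Set

$$r_1=(1-\eta)r_2,\qquad r_3=r_1(1+1/\ln n),$$

so that $r_1<r_2<r_3<1$.

By Lemma 1, $\kappa(r_1)^2\le1-\eta$. Also $r_1\le r_0-1/n$. The uniform part of Lemma 2, together with (6) and (8), gives

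$$\Phi(r_1)\le C/\eta .\tag{13}$$

At some point of $|z|=r_2$ we have $\operatorname{spr}S=1-\eta^2$. The largest row sum of a nonnegative matrix is at least its spectral radius. So, at that point,

$$\max_ih_i\ge c\max_i\Big(\sum_{k\ge1}S^k\mathbf 1\Big)_i\ge c/\eta^2 .$$

Lemma 2 at that point, with $\eta^2$ in place of $\eta$, and (6) give

$$\Phi(r_2)\ge c/\eta^2.\tag{14}$$

With probability at least $1-3n^{-q}$, we have (13), (14) and the event of Lemma 4. Suppose that the loop is also stable. Then (13) allows us to apply Lemma 4, and $\ln\Phi(r_3)\le(\ln n)^{C_1}$. Let

$$s=\frac{\ln(r_2/r_1)}{\ln(r_3/r_1)}\le3\eta\ln n .$$

By the three-circles theorem,

$$\ln\Phi(r_2)\le(1-s)\ln\Phi(r_1)+s\ln\Phi(r_3)\le\ln(C/\eta)+1 .$$

This contradicts (14) for large $n$. Hence the loop is unstable on this event. $\star$

### E. Proof of Theorem 1 and Corollary 1

Under the hypotheses of Theorem 1, $\Sigma=g=0$ is a recentering. Part (i), including (3), is then Lemma 2 with $r=1$.

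For part (ii), we have $\kappa(1)\ge1+\gamma$ and $\kappa(\sqrt R)\le L$. By the convexity in Lemma 1,

$$\kappa(r)\ge(1+\gamma)\,r^{C_2}\quad\text{for } r\le1,\qquad C_2=\frac{\ln L}{\ln\sqrt R}>1 .$$

Thus $\kappa(r_0)\ge1$ at $r_0=(1+\gamma)^{-1/C_2}\in[1/2,1)$. Theorem 2(ii) applies, with $1-r_0$ in place of $\gamma$.

For the corollary, scaling $D$ by $\rho$ has the same effect on stability as scaling $M$, and it multiplies $\kappa$ by $\rho$. For $\rho\le2L$ and large $n$, the matrix $\rho M$ satisfies Assumption 2 and Definition 1 with a larger constant depending only on $L$. It also satisfies Assumption 3 if $\rho\ge1/L$. Theorem 1, with $q+1$ in place of $q$, gives $V(\rho)<\varepsilon$ for all $\rho\le(1-\gamma)/\kappa$, and $V((1+\gamma)/\kappa)>\varepsilon$. $\star$
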